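# A SHORT PROOF OF THE EXACT PENALTY THEOREM FOR THE ILL-POSED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Mangasarian's exact penalty theorem for the 1-norm regularization (RLCP) of a possibly unsolvable linear complementarity problem. If the matrix $M$ of the problem is in $Q_0$, the theorem says that every minimizer of the penalty problem solves the RLCP, for each penalty parameter $\alpha>0$. For arbitrary $M$ and sufficiently large $\alpha$, it says that some minimizer has the form $w_0+d/\alpha$, where $(w_0,d)$ comes from a finite list and $w_0$ solves the RLCP. The complementarity gap of this minimizer is a constant times $1/\alpha^2$, and two such minimizers with a common basis, at different parameter values, determine $w_0$. The proof uses one extremal choice and one limit. It needs no existence theorem for linear or quadratic programs, no multiplier theorem and no theory of basic solutions.

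**Key words.** Linear complementarity, regularization, exact penalty, active constraints

**AMS subject classifications.** 90C20, 90C30, 90C33

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for an $x$ such that

$$0\le x\perp Mx+q\ge 0. \tag{1}$$

Since there may be no such $x$, Mangasarian [5] introduced the *regularized LCP* (RLCP)

$$\min_{(x,y,z)\in S} e^Tz,\qquad S:=\{(x,y,z)\mid 0\le x+y\perp Mx+y+q\ge0,\ -z\le y\le z\}. \tag{2}$$

Moving the orthogonality condition into the objective, with a weight $\alpha>0$, gives his *penalty problem* (PLCP)

$$\min_{(x,y,z)\in T}\ e^Tz+\alpha(x+y)^T(Mx+y+q), \tag{3}$$

where

$$T:=\{(x,y,z)\mid x+y\ge0,\ Mx+y+q\ge0,\ -z\le y\le z\}.$$

We take as the main result of [5] its Theorem 2.3, which recovers exact solutions of (2) from solutions of (3). The case $M\in Q_0$ is derived there from two earlier theorems, by way of an auxiliary linear program and an auxiliary quadratic program. For general $M$, the reader is referred to the proofs of [4, Theorem 3.2 and Corollary 3.3].

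We prove the whole theorem directly. Choosing a point of a level set with the most active constraints shows, in one step, that (3) is solvable and that a solution lies on one of finitely many paths $w_0+d/\alpha$ (Lemma 2.1). One inequality then gives both the optimality of $w_0$ and the formula for the complementarity gap (Lemma 2.2). The case $M\in Q_0$ needs neither lemma (Theorem 2.3a). The two earlier theorems of [5] become consequences of the argument (Corollary 3.1), as does the fact that a single path serves for all sufficiently large $\alpha$ (Corollary 3.2).

The plan of following finitely many paths to their limits is Mangasarian's [4, 5], and so is the change of variable used for $M\in Q_0$. In [5], Luo is credited with observing that every $\alpha>0$ works in that case. As we recall the proof in [4], whose text we were unable to consult, it obtains a minimizer from the Frank-Wolfe existence theorem [2]. It then passes to basic solutions of the Karush-Kuhn-Tucker (KKT) system and applies convergence results for penalty methods. A more general form of Lemma 2.1 is given by Lee, Li and Pham [3, Claims 3.1 and 3.2]. They use the Frank-Wolfe theorem, the KKT conditions, the constancy of the objective on each KKT piece, and a selection theorem for polyhedral multifunctions. Our simplification is to do without all of these tools.

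The devices that replace them have precedents. Selecting a minimizer with many active constraints is familiar from Vavasis [7]; we make the selection in a level set, before a minimizer is known to exist. Attainment is proved by descent and induction on dimension in, for example, [6]. The inequality in Lemma 2.2 is standard for exterior penalties [1].

Our notation is as follows. The vector $e$ has all entries one, $x_+$ is the componentwise positive part of $x$, and $x\perp y$ means $x^Ty=0$. Gradients are row vectors. The class $Q_0$ consists of those $M$ for which (1) is solvable for every $q$ that makes $x\ge0$, $Mx+q\ge0$ consistent. For a point $w=(x,y,z)$ and a direction $d=(a,b,c)$ in $R^{3n}$, put

$$f(w):=e^Tz,\qquad g(w):=(x+y)^T(Mx+y+q),\qquad G(d):=(a+b)^T(Ma+b).$$

The objective of (3) is $P_\alpha:=f+\alpha g$. We write $T=\{w\mid Aw\ge h\}$, and $A_I$, $h_I$ denote the rows with indices in $I\subseteq\{1,\dots,4n\}$. A *path* is a function of $\alpha>0$ of the form $w(\alpha)=w_0+d/\alpha$. It is *optimal at* $\alpha$ if $w(\alpha)$ solves (3) for that $\alpha$.

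## 2. The Exact Penalty Theorem.

We first record four elementary facts.

- Both $f$ and $g$ are nonnegative on $T$, and $S=\{w\in T\mid g(w)=0\}$.
- The point $(0,(-q)_+,(-q)_+)$ is in $S$, so $\mu:=\inf_S f$ is finite.
- $T$ contains no line. The direction $(a,b,c)$ of a line in $T$ would satisfy $a+b=0$ and $c\pm b=0$, and so would be zero.
- For all $w$, $d$ and $t$,

$$g(w+td)=g(w)+t\,\nabla g(w)d+t^2G(d). \tag{4}$$

LEMMA 2.1. **(Finitely many paths suffice)** *For any $M$ and $q$ there is a finite set of paths such that, for each $\alpha>0$, one of them is optimal at $\alpha$.*

*Proof.* Call an index set $I$ *regular* if $L_I:=\{w\mid A_Iw=h_I\}$ is nonempty and $G(d)>0$ for all $d\ne0$ with $A_Id=0$. For regular $I$, the function $P_\alpha/\alpha=g+f/\alpha$ is a strictly convex quadratic on $L_I$, and so has a unique minimizer $w_I(\alpha)$ there. In affine coordinates on $L_I$, this minimizer solves a linear system with a fixed positive definite matrix and a right-hand side affine in $1/\alpha$. Hence $w_I$ is a path. (It is constant if $L_I$ is a point.)

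Fix $\alpha>0$ and $w\in T$. It suffices to find a regular $I$ with

$$w_I(\alpha)\in T,\qquad P_\alpha(w_I(\alpha))\le P_\alpha(w), \tag{5}$$

because the best of the finitely many points $w_I(\alpha)$ that lie in $T$ then solves (3).

Among the points $v\in T$ with $P_\alpha(v)\le P_\alpha(w)$, choose one whose active set $I:=\{j\mid A_jv=h_j\}$ has the most elements. This choice has the following consequence.

> $(*)$ A segment or ray in $L_I$ that starts at $v$, and on which $P_\alpha\le P_\alpha(v)$, is contained in $T$.

Indeed, if it left $T$, its last point in $T$ would have an active constraint in addition to those in $I$, contrary to the choice of $v$.

Suppose that $I$ is not regular. Then there is a $d\neq0$ with $A_Id=0$ and $G(d)\le0$. Choose its sign so that $\nabla P_\alpha(v)d\le0$. In the expansion

$$P_\alpha(v+td)=P_\alpha(v)+t\,\nabla P_\alpha(v)d+t^2\alpha G(d),$$

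the coefficients of $t$ and $t^2$ are nonpositive, so by $(*)$ the ray $t\ge0$ lies in $T$. Since $P_\alpha\ge0$ on $T$, both coefficients must be zero. Now $(*)$ applies to the opposite ray as well, and $T$ contains a line, which is impossible.

Thus $I$ is regular. By convexity on $L_I$, we have $P_\alpha\le P_\alpha(v)$ on the segment from $v$ to $w_I(\alpha)$. Hence $(*)$ gives (5). $\square$

Call a path *persistent* if it is optimal at arbitrarily large values of $\alpha$.

LEMMA 2.2. **(The limit of a persistent path)** *If $w(\alpha)=w_0+d/\alpha$ is persistent, then $w_0$ solves the RLCP (2), and $g(w(\alpha))=G(d)/\alpha^2$ for all $\alpha>0$.*

*Proof.* Let $\alpha\to\infty$ through values at which the path is optimal. Since $P_\alpha=f$ on $S\subseteq T$, these values satisfy $P_\alpha(w(\alpha))\le\mu$, and so

$$0\le\alpha\, g(w(\alpha))\le\mu-f(w(\alpha)). \tag{6}$$

The right-hand side tends to $\mu-f(w_0)$. Hence $g(w_0)=0$ and $f(w_0)\le\mu$. As $T$ is closed, $w_0\in S$. Therefore $f(w_0)=\mu$, and $w_0$ solves (2).

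The right-hand side of (6) thus tends to zero. By (4), the middle term equals $\nabla g(w_0)d+G(d)/\alpha$. So $\nabla g(w_0)d=0$, and (4) reduces to the stated formula. $\square$

Part c) of the theorem speaks of a basis in the primal-dual space, so we spell out that term. With multipliers $u$ and slacks $r$, the KKT system for minimizing $P_\alpha/\alpha$ on $T$ is

$$\nabla g(w)+\nabla f/\alpha=u^TA,\qquad Aw-r=h,\qquad 0\le u\perp r\ge0.$$

Its two linear equations have the form $K\xi=k_0+k_1/\alpha$, where $\xi=(w,u,r)$ and $K,k_0,k_1$ depend only on $(M,q)$. A *basis* is a submatrix $B$ formed by linearly independent columns of $K$. A solution $w$ of (3) *has basis* $B$ if it extends to a solution $\xi$ of this system whose components outside $B$ vanish. The remaining components then equal $(B^TB)^{-1}B^T(k_0+k_1/\alpha)$.

So each of the finitely many bases determines a path, and a solution at $\alpha$ with that basis is the value of this path at $\alpha$. We use nothing else about bases. In particular, it makes no difference if the multipliers are rescaled by $\alpha$ or the free variables are split.

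THEOREM 2.3. **(Mangasarian's exact penalty theorem [5, Theorem 2.3])** *Let $M\in R^{n\times n}$ and $q\in R^n$.*

*a) If $M\in Q_0$ and $\alpha>0$, then every solution of the PLCP (3) solves the RLCP (2).*

*b) For arbitrary $M$, there are $\bar\alpha>0$, solutions $w_0^i=(x_0^i,y_0^i,z_0^i)$ of the RLCP (2) and vectors $d^i=(a^i,b^i,c^i)$, $i=1,\dots,\ell$, all depending only on $(M,q)$, with the following property. For each $\alpha\ge\bar\alpha$, the PLCP (3) has a solution such that, for some $i$,*

$$(x(\alpha),y(\alpha),z(\alpha))=w_0^i+\frac{d^i}{\alpha}, \tag{7}$$

$$(x(\alpha)+y(\alpha))^T(Mx(\alpha)+y(\alpha)+q)=\frac{(a^i+b^i)^T(Ma^i+b^i)}{\alpha^2}. \tag{8}$$

*c) For arbitrary $M$, let $w_1$ and $w_2$ solve the PLCP (3) for $\alpha_1$ and $\alpha_2$, where $\alpha_2>\alpha_1\ge\bar\alpha$. Suppose that they have the same basis, or that they satisfy (7) with the same $i$. Then*

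$$\frac{\alpha_2w_2-\alpha_1w_1}{\alpha_2-\alpha_1} \tag{9}$$

*is one of the points $w_0^i$, and so solves the RLCP (2).*

*Proof.*

a) Let $w=(x,y,z)\in T$. Then $s=x+y$ satisfies the inequalities of the LCP

$$0\le s\perp Ms+(q+y-My)\ge0.$$

Since $M\in Q_0$, this LCP has a solution $s'$, which means that

$$w':=(s'-y,\,y,\,z)\in S. \tag{10}$$

If $w$ solves (3), then $f(w)+\alpha g(w)\le P_\alpha(w')=f(w)$, so $w\in S$. As $P_\alpha=f$ on $S$, the point $w$ minimizes $f$ on $S$.

b) List the paths of Lemma 2.1 and, for use in c), the paths determined by bases. Let $w_0^i+d^i/\alpha$, $i=1,\dots,\ell$, be the persistent paths in this finite list. Choose $\bar\alpha>0$ so large that no other path in the list is optimal at any $\alpha\ge\bar\alpha$. Lemma 2.1 now gives (7). Lemma 2.2 gives (8) and shows that each $w_0^i$ solves (2).

c) The path determined by a common basis is in the list and is optimal at $\alpha_1\ge\bar\alpha$, so it is persistent. Under either hypothesis, therefore, there is an $i$ with $\alpha_jw_j=\alpha_jw_0^i+d^i$ for $j=1,2$. Subtracting shows that (9) equals $w_0^i$. $\square$

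Formula (7), like its counterpart in [5], necessarily concerns a suitably chosen minimizer. For $M=0$ and $q=0$, every point $(x,0,0)$ with $x\ge0$ solves (3), so no finite list can describe all minimizers.

## 3. Consequences.

We first recover the two results that precede the exact penalty theorem in [5]. Neither was used above.

COROLLARY 3.1. **(Solvability and reduction to a quadratic program [5, Theorems 2.1 and 2.2])**

*a) For all $M$ and $q$ the RLCP (2) has a solution, and $\mu=0$ exactly when the LCP (1) is solvable.*

*b) Let $M\in Q_0$, and let $(\hat x,\hat y,\hat z)$ minimize $f$ on $T$. Then the quadratic program*

$$\min_x\{g(x,\hat y,\hat z)\mid x+\hat y\ge0,\ Mx+\hat y+q\ge0\}$$

*is solvable, and $(\bar x,\hat y,\hat z)$ solves the RLCP (2) for each of its solutions $\bar x$.*

*Proof.* a) The point $w_0^1$ of Theorem 2.3b) is a solution. The points of $S$ with $f=0$ are exactly the points $(x,0,0)$ with $x$ solving (1).

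b) By (10), the quadratic program attains its lower bound zero. Hence $(\bar x,\hat y,\hat z)$ lies in $S$, and it minimizes $f$ on the larger set $T$. $\square$

The finite list in Theorem 2.3 can also be reduced to one entry, and (8) extends to all minimizers.

COROLLARY 3.2. **(One path suffices)** *For any $M$ and $q$ there is an $\hat\alpha\ge\bar\alpha$ such that each path (7) is optimal at every $\alpha>\hat\alpha$. For these $\alpha$, every solution of the PLCP (3) satisfies (8), with any $i$.*

*Proof.* Each path (7) meets the convex set $T$ and has its limit in $T$. So there is an $\hat\alpha\ge\bar\alpha$ beyond which all these paths stay in $T$. By Lemma 2.2,

$$P_\alpha(w_0^i+d^i/\alpha)=\mu+\kappa_i/\alpha,\qquad \kappa_i:=f(d^i)+G(d^i).$$

Each path is optimal at some $\alpha>\hat\alpha$, so $\kappa_i\le\kappa_j$ for all $i,j$. The $\kappa_i$ therefore have a common value $\kappa$. By Theorem 2.3b), all the paths are then optimal at every $\alpha>\hat\alpha$.

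Let $w$ be any solution of (3) at such an $\alpha$. The function $\beta\mapsto f(w)+\beta g(w)-\mu-\kappa/\beta$ is nonnegative for $\beta>\hat\alpha$ and zero at $\beta=\alpha$. Its derivative vanishes there, so $g(w)=-\kappa/\alpha^2$. Thus $g$ takes the same value at all solutions, and (8) follows. $\square$

## 4. Conclusion.

All three parts of the exact penalty theorem of [5] have been proved from linear algebra and elementary limits. For $M\in Q_0$, the penalty term can be removed by changing $x$ alone. For arbitrary $M$, a point of a level set with the most active constraints leads to one of finitely many paths, and the limit of any persistent path solves the regularized problem. Multipliers and bases enter only to express the hypothesis of part c).
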